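\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\mat}[1]{\bm{#1}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\x}{\bm{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Gcl}{\mathcal{G}}
\newcommand{\Har}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert#1\rvert\!\rvert\!\rvert}

\title{Sharp Convergence Rates for Numerical Integration by\\
Polynomial Truncations of Multiplication Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
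The integral of a composite function $f(g(\x))$ can be approximated by
applying $f$ to a finite matrix of the operator of multiplication by $g$. We
determine the rate of convergence of this method for polynomial bases of degree
$n$. If $f$ is bounded and has smoothness $r$, and $g$ has smoothness $s$ with
polynomially growing bounds, the error is $O(h_n^{\min(r,rs,2s)})$, with one
more logarithmic factor when $r=2$ and $s\le1$. The length $h_n$ is defined by
the $n$th moment of the weight. It is of order $n^{-1}$ for weights of bounded
support and $n^{-1/2}$ for the Gaussian weight. The bound holds in any
dimension, for every weight with finite moments, and for products of any fixed
number of matrix functions. It is sharp for all $r$ and $s$, for example for
the Gaussian weight and for the uniform weight on a cube. For the Gaussian
weight and Lipschitz $g$, we prove bounds whose constants do not depend on the
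dimension. If, in addition, the $L^2$ approximation error of $g$ follows a
power law and $f$ is bounded and smooth enough, we identify the leading term of
the error as $\frac12\int f''(g)\,(g-\op P_ng)^2\,w$, where $\op P_n$ is the
orthogonal projection onto the polynomials of degree at most $n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This article is about the accuracy of a matrix method for the integrals
\begin{equation*}
  \int_{\R^d} f(g(\x))\,w(\x)\,d\x,
\end{equation*}
where the weight $w$ is a probability density with finite moments of all
orders. The real functions $g$ and $f$ are called the inside and the outside
function. Let $\phi_0=1,\phi_1,\ldots$ be a real orthonormal basis, with
respect to $w$, of the polynomials of total degree at most $n$. Truncating the
operator of multiplication by $g$ to this basis gives the symmetric matrix
\begin{equation*}
  [\mat M_n[g]]_{i,j}=\int_{\R^d}\phi_i\,g\,\phi_j\,w\,d\x .
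\end{equation*}
Note that $n$ is the degree and not the size of the matrix. The method of
Sarmavuori and S\"arkk\"a \cite{SS1,SS2} consists of the approximations
\begin{align}
  \label{eq:method}
  \int f(g)\,w\,d\x&\approx[f(\mat M_n[g])]_{0,0},\\
  \label{eq:product}
  \int\prod_{j=1}^m f_j(g_j)\,w\,d\x&\approx
  [f_1(\mat M_n[g_1])\cdots f_m(\mat M_n[g_m])]_{0,0}.
\end{align}
We write $\Err_n(f,g)$ for the left side of \eqref{eq:method} minus the right
side. For $d=1$ and $g(x)=x$, the method is Gaussian quadrature
\cite{DC,Gautschi}.

Convergence for bounded $f$ and $g$ was shown in \cite{SS1}. Unbounded inside
functions and several classes of discontinuous and unbounded outside functions
were treated in \cite{SS2}. Both articles argue through strong or strong
resolvent convergence, which gives no error bound. For Gaussian quadrature,
error bounds follow from exactness on polynomials and Jackson's theorem; see
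\cite{DR}, and \cite[Proposition~1]{CTU} for a bound in the Wasserstein
distance. That argument extends to polynomial $g$. For any other $g$, the rule
\eqref{eq:method} is not even exact for $f(\lambda)=\lambda^2$. Perturbation
bounds for functions of operators \cite{AP} do not settle the matter either,
because the truncations do not converge in norm. We know of no earlier rate for
\eqref{eq:method} or \eqref{eq:product} with general inside functions.

Our goal is to find the rate. With
\begin{equation}
  \label{eq:hn}
  h_n=\frac{1+a_n}{n},\qquad a_n=\Big(\int\abs{\x}^n\,w\,d\x\Big)^{1/n},
\end{equation}
we prove that the error is $O(h_n^{\min(r,rs,2s)})$ for a bounded outside
function of smoothness $r$ and an inside function of smoothness $s$, apart from
a logarithm when $r=2$ and $s\le 1$. The inside function and its derivatives may
grow polynomially. For $s\ge1$, the exponent is $\min(r,2s)$. Thus the
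smoothness of $f$ counts exactly as it does in Gaussian quadrature, although
exactness is lost, and the smoothness of $g$ counts twice. The length $h_n$ is
$O(n^{-1})$ for a weight of bounded support and $O(n^{1/\alpha-1})$ when
$\int e^{c\abs{\x}^\alpha}w\,d\x<\infty$ for some $c>0$. It tends to zero whenever all
exponential moments of $w$ are finite.

The proofs start from the fact that the error for $f(\lambda)=(\lambda-z)^{-1}$
is quadratic in the residual $1-(g-z)\,p$ of any polynomial $p$ of degree at most
$n$. This is the familiar superconvergence of functionals in Galerkin methods
\cite{GS}, and it is related to the Weyl circles of the moment problem
\cite{Akhiezer}. The main work is to construct polynomials whose residuals stay
small until $z$ comes within the resolution of the basis from the real axis. We
then pass from resolvents to general $f$ by a dyadic decomposition, in the spirit of
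\cite{AP,Bai}.

For the Gaussian weight, we also linearise the residual, borrowing the idea of
Bony's paralinearisation \cite{Bony}, and obtain the leading term of the error.
The closest result that we know is the inequality of Laptev and Safarov
\cite{LS}, which bounds the \emph{trace} of
$\op P f(\op A)\op P-\op Pf(\op P\op A\op P)\op P$ by $\frac12\sup\abs{f''}$ times
the squared Hilbert--Schmidt norm of $\op P\op A(1-\op P)$. Numerical
integration needs a single matrix element, and that norm does not tend to zero
even for Gauss--Legendre quadrature.

Our main contributions are the following.
\begin{enumerate}
\item We prove the above rate for every weight with finite moments, in any
  dimension, for both \eqref{eq:method} and \eqref{eq:product}
  (Theorem~\ref{thm:general}).
\item We show that the rate, including the logarithm, is optimal for all $r$ and
  $s$ for the Gaussian weight and for product weights of bounded support that
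  are bounded below on a cube (Theorem~\ref{thm:optimal}).
\item For the Gaussian weight and Lipschitz $g$, we prove bounds with constants
  independent of the dimension (Theorem~\ref{thm:gauss}). We find the leading
  term of the error when $f$ is bounded and smooth enough and the approximation
  error of $g$ follows a power law (Theorems~\ref{thm:leading}
  and~\ref{thm:asymptotic}).
\item For globally H\"older $g$, we bound the error for outside functions of
  bounded variation (Theorem~\ref{thm:bv}). For the Gaussian weight and
  Lipschitz $g$, we prove convergence for continuous $f$ beyond the quadratic
  growth of \cite{SS2} (Theorem~\ref{thm:growth}).
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation and the function classes.
Section~\ref{sec:rates} contains the theorems and their proofs,
Section~\ref{sec:examples} applies them to examples from \cite{SS2}, and
Section~\ref{sec:conclusions} concludes.

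\section{Preliminaries}
\label{sec:prelim}
We denote the norm of $\op L^q_w(\R^d)$ by $\|\cdot\|_q$, and we put
$\|\cdot\|=\|\cdot\|_2$ and $\langle u,v\rangle=\int\overline u\,v\,w\,d\x$. A
function and the operator of multiplication by it have the same symbol, and
$[\op A,\op B]=\op A\op B-\op B\op A$. The letters $C$ and $c$ stand for
positive constants that may change from line to line.

Let $\Pol_n$ be the space of complex polynomials of total degree at most $n$,
and let $\op P_n$ be the orthogonal projection onto it. All our inside functions
grow at most polynomially, so $g\,\Pol_n\subset\op L^2_w$. The matrix
$\mat M_n[g]$ represents the self-adjoint operator $\op A_np=\op P_n(g\,p)$ on
$\Pol_n$. Let $\mu$ be the distribution of $g$ under $w$, and let $\nu_n$ be the
spectral measure of $\op A_n$ at the vector $1$. The atoms of $\nu_n$ and their
masses are the nodes and weights of the rule, and
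\begin{equation*}
  \Err_n(f,g)=\int f\,d\mu-\int f\,d\nu_n .
\end{equation*}
We put
\begin{equation*}
  \eta_n=g-\op P_ng,\qquad E_n=\|\eta_n\|,
\end{equation*}
and $E_t=E_{\lfloor t\rfloor}$ for real $t\ge0$. Since $\op A_n1=\op P_ng$, the
rule is exact for affine $f$, and
\begin{equation}
  \label{eq:square}
  \Err_n(\lambda^2,g)=\|g\|^2-\|\op P_ng\|^2=E_n^2 .
\end{equation}

\subsection{Smoothness classes}
For $r>0$, the H\"older--Zygmund space $\Lambda^r$ consists of the continuous real
functions on $\R$ for which
\begin{equation*}
  \|f\|_{\Lambda^r}=\sup\abs f+\sup_{t>0}t^{-r}\sup\abs{\Delta_t^{\lfloor r\rfloor+1}f}<\infty,
  \qquad \Delta_tf=f(\cdot+t)-f .
\end{equation*}
It is the usual H\"older space when $r$ is not an integer, and it contains the
bounded functions with $r$ bounded derivatives when $r$ is an integer. We use three
standard facts \cite[Section~1.4]{Grafakos}, \cite[Chapter~2]{Triebel}. First,
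$\|f^2\|_{\Lambda^r}\le C\|f\|_{\Lambda^r}^2$. Second, if $l+\alpha<r$ with
an integer $l\ge0$ and $0<\alpha\le1$, then $f,\ldots,f^{(l)}$ are bounded and
$\alpha$-H\"older, with constants at most $C\|f\|_{\Lambda^r}$. Third, if the
Fourier transform of $\psi$ is smooth and compactly supported in
$\R\setminus\{0\}$, and $\psi_y=y^{-1}\psi(\cdot/y)$, then
\begin{equation}
  \label{eq:LP}
  \sup\abs{\psi_y*f}\le C\,\|f\|_{\Lambda^r}\min(1,y^r),\qquad y>0 .
\end{equation}

For inside functions we allow growth. Here and below, $\abs{\cdot}$ is the
Euclidean norm of a vector or a tensor.
\begin{definition}
  Let $\kappa\ge0$ and $s=l+\alpha$ with an integer $l\ge0$ and $0<\alpha\le1$.
  The class $\Gcl^s_\kappa$ consists of the real functions $g\in C^l(\R^d)$ such
  that $\abs{\nabla^jg(\x)}\le(1+\abs{\x})^\kappa$ for $1\le j\le l$, and
  \begin{equation*}
    \abs{\nabla^lg(\x')-\nabla^lg(\x)}\le(1+\abs{\x})^\kappa\,\abs{\x'-\x}^\alpha
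    \qquad\text{for }\abs{\x'-\x}\le1 .
  \end{equation*}
\end{definition}
Thus $\Gcl^1_0$ is the class of $1$-Lipschitz functions. The normalisation is
harmless, because a constant factor can be moved from $g$ into $f$. Let $T_{\x}$
be the Taylor polynomial of degree $l$ of $g\in\Gcl^s_\kappa$ at $\x$. Splitting
long segments into pieces of length at most $1$ and using Taylor's formula, we get for all
$\x,\x'$ and $0<h\le1$
\begin{equation}
  \label{eq:taylor}
  \frac{\abs{g(\x')-T_{\x}(\x')}}{h^s}+\frac{\abs{g(\x')-g(\x)}}{h^{\min(s,1)}}
  \le C\,(1+\abs{\x})^\kappa\Big(1+\frac{\abs{\x'-\x}}h\Big)^{s+\kappa+1}.
\end{equation}

\begin{lemma}
  \label{lem:composition}
  Let $\|f\|_{\Lambda^r}\le1$, $g\in\Gcl^s_\kappa$ and
  $\beta=\frac12\min(r,rs,2s)$. Then $c\,f(g)\in\Gcl^\beta_{(s+1)\kappa}$ with
  $c=c(d,r,s,\kappa)>0$.
\end{lemma}
\begin{proof}
  If $s<1$, then $\beta=s\min(r/2,1)$, and $f$ is H\"older with exponent
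  $\min(r/2,1)$, which gives the claim. If $s\ge1$, then $\beta<r$ and
  $\beta\le s$. Write $\beta=l+\alpha$ as in the definition. A derivative of
  $f(g)$ of order at most $l$ is a sum of products of one factor $f^{(i)}(g)$
  and $i\le l$ derivatives of $g$ of orders between $1$ and $l$. On the unit ball around
  $\x$, every factor and its $\alpha$-H\"older constant are bounded by
  $C(1+\abs{\x})^\kappa$. There are at most $l+1\le s+1$ factors.
\end{proof}

\subsection{The Gaussian weight}
\label{sec:gauss-prelim}
By the Gaussian weight we mean $w(\x)=(2\pi)^{-d/2}e^{-\abs{\x}^2/2}$. We recall
the following from \cite[Chapter~1]{Nualart}. The gradient is a closed operator
on $\op L^2_w$. The number operator $\op N=\nabla^*\nabla$ equals
$\sum_jj\,\Pi_j$, where $\Pi_j=\op P_j-\op P_{j-1}$ and $\op P_{-1}=0$. It acts componentwise on
tensor-valued functions. The operators $\nabla$ and $\nabla^*$ respectively lower and raise
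the level $j$ by one, and
\begin{equation}
  \label{eq:sobolev}
  \|\nabla^ju\|^2\le\sum_i i^j\,\|\Pi_iu\|^2,
\end{equation}
with equality for $j=1$. Mehler's formula states that
$e^{-t\op N}F(\x)=\mathbb E\,F(e^{-t}\x+\sqrt{1-e^{-2t}}\,\mat Z)$ for a standard
normal vector $\mat Z$. It gives $\nabla e^{-t\op N}=e^{-t}e^{-t\op N}\nabla$ and
\begin{equation*}
  \partial_ie^{-t\op N}F(\x)=(e^{2t}-1)^{-1/2}\,
  \mathbb E\big[Z_i\,F(e^{-t}\x+\sqrt{1-e^{-2t}}\,\mat Z)\big].
\end{equation*}
By Bessel's inequality, $\abs{\nabla e^{-t\op N}F}\le(2t)^{-1/2}\sup\abs F$ for
any tensor-valued $F$. Iterating this, we have for a $1$-Lipschitz $g$
\begin{equation}
  \label{eq:mehler}
  \abs{\nabla^je^{-t\op N}g}\le C_j\,t^{-(j-1)/2},\qquad j\ge1,
\end{equation}
where $C_1=1$ and no $C_j$ depends on $d$.

For a fixed integer $k\ge1$, we measure the smoothness of $g$ by
\begin{equation}
  \label{eq:omega}
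  \omega_n^2=\sum_{j}\min(1,j/n)^k\,\|\Pi_jg\|^2
  =\sum_{j=0}^{n-1}\frac{(j+1)^k-j^k}{n^k}\,E_j^2 .
\end{equation}
We have $E_n\le\omega_n$, and $\omega_n\le n^{-1/2}$ when $g$ is $1$-Lipschitz.
If $E_n^2=O(n^{-s})$ and $k>s$, then the second expression shows that
$\omega_n^2=O(n^{-s})$.

\section{Rates of convergence}
\label{sec:rates}
Section~\ref{sec:reduction} reduces the error bounds to a problem of polynomial
approximation. We solve that problem for general weights in
Section~\ref{sec:general} and prove matching lower bounds in
Section~\ref{sec:optimal}. Sections~\ref{sec:gauss} and~\ref{sec:leading} give a
more precise solution for the Gaussian weight. Discontinuous and unbounded
outside functions follow in Sections~\ref{sec:bv} and~\ref{sec:growth}.

\subsection{Reduction to resolvents}
\label{sec:reduction}
Throughout, $z=t+\ii y$ with $y>0$, and
\begin{equation*}
  R_z=(g-z)^{-1},\qquad \op R_{n,z}=(\op A_n-z)^{-1}\op P_n .
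\end{equation*}
\begin{lemma}
  \label{lem:identity}
  Let $u\in\Pol_n$ be real, let $p_z\in\Pol_n$, and let $v_z=u-(g-z)\,p_z$. Then
  \begin{equation*}
    \langle u,(R_z-\op R_{n,z})\,u\rangle=\langle\overline{v_z},(R_z-\op R_{n,z})\,v_z\rangle,
    \qquad \|R_z-\op R_{n,z}\|\le1/y .
  \end{equation*}
\end{lemma}
\begin{proof}
  The operator $R_z-\op R_{n,z}$ annihilates $(g-z)\,p_z=u-v_z$, and its adjoint
  annihilates $(g-\bar z)\,\overline{p_z}=u-\overline{v_z}$. This gives the
  identity. Both $R_z$ and $\op R_{n,z}$ are normal, and their spectra lie on the
  circle with centre $\ii/(2y)$ and radius $1/(2y)$. This gives the bound.
\end{proof}

For a linear functional $\sigma$ on functions of $\lambda\in\R$, and for a family
of functions $v_z$, we define
\begin{equation*}
  \Har\sigma(z)=\sigma\Big(\frac{y}{\pi\abs{\lambda-z}^2}\Big),\qquad
  \Theta_\sigma(y)=\int_\R\abs{\Har\sigma(t+\ii y)}\,dt,\qquad
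  \tn{v_z}_y^2=\frac y\pi\int_\R\|v_{t+\ii y}\|^2\,dt .
\end{equation*}
Since $\frac y\pi\int\abs{\lambda-z}^{-2}dt=1$, we have
\begin{equation}
  \label{eq:unit}
  \tn{(\tilde g-z)^{-1}F}_y=\|F\|
\end{equation}
for every real function $\tilde g$ and every $F$ that do not depend on $z$.
For real $u\in\Pol_n$, let
\begin{equation*}
  \sigma_u(f)=\langle u,f(g)\,u\rangle-\langle u,f(\op A_n)\,u\rangle,
\end{equation*}
so that $\sigma_1(f)=\Err_n(f,g)$. This functional is a real measure with total
mass $0$ and total variation at most $2\|u\|^2$. Taking imaginary parts in
Lemma~\ref{lem:identity}, we obtain
\begin{equation}
  \label{eq:residual}
  \abs{\Har\sigma_u(z)}\le\frac{\|v_z\|^2}{\pi y},\qquad
  \Theta_{\sigma_u}(y)\le\frac{\tn{v_z}_y^2}{y^2}.
\end{equation}

We fix a real even function $\varphi$ whose Fourier transform $\hat\varphi$ is
smooth, compactly supported and equal to $1$ near $0$. We define $\psi$ by
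$\hat\psi(b)=e^{\abs b}(\hat\varphi(b)-\hat\varphi(2b))$, so that \eqref{eq:LP}
applies to it. Given $\varepsilon>0$, sums over $y$ run through the numbers
$y=2^j\varepsilon$, $j\in\mathbb Z$.
\begin{lemma}
  \label{lem:dyadic}
  Let $\sigma(f)=\int f\,d\mu_0+\int f''\,d\mu_2$, where $\mu_0,\mu_2$ are finite
  real measures and $\mu_0(\R)=0$. Then
  $\Theta_\sigma(y)\le\abs{\mu_0}(\R)+2y^{-2}\abs{\mu_2}(\R)$, and every bounded
  Borel function $f$ satisfies
  \begin{equation}
    \label{eq:dyadic}
    \sigma(\varphi_\varepsilon*f)=\sum_{y\ge\varepsilon}\int_\R(\psi_y*f)(t)\,\Har\sigma(t+\ii y)\,dt .
  \end{equation}
  If $f\in\Lambda^r$, and either $\mu_2=0$ or $r>2$, then
  \begin{equation}
    \label{eq:dyadic-bound}
    \abs{\sigma(f)}\le\sum_y\sup\abs{\psi_y*f}\;\Theta_\sigma(y).
  \end{equation}
\end{lemma}
\begin{proof}
  The Poisson kernel $y/(\pi(\lambda^2+y^2))$ and its second derivative have
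  $L^1(\R)$ norms at most $1$ and $2y^{-2}$, which gives the first bound. The
  Fourier transform of the kernel is $e^{-y\abs b}$, so its convolution with
  $\psi_y$ is $\varphi_y-\varphi_{2y}$. By Fubini's theorem, the general term of
  \eqref{eq:dyadic} is $\sigma(\varphi_y*f)-\sigma(\varphi_{2y}*f)$. As
  $y\to\infty$, the functions $\varphi_y*f-(\varphi_y*f)(0)$ and
  $(\varphi_y*f)''$ tend to $0$ pointwise and boundedly. Hence
  $\sigma(\varphi_y*f)\to0$, and the sum telescopes. Under the last assumptions,
  $\sigma(\varphi_y*f)\to\sigma(f)$ as $y\to0$, which gives
  \eqref{eq:dyadic-bound}.
\end{proof}

\begin{lemma}
  \label{lem:sum}
  Let $\sigma$ be a finite real measure with total mass $0$ and a finite first
  absolute moment. Let $0\le\tau\le\varepsilon\le1$ and let $k\geq1$ be an integer.
  Suppose that $\Theta_\sigma(y)\le A$ for $y<\varepsilon$, and that
  \begin{equation*}
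    \Theta_\sigma(y)\le A\,\big((\tau/y)^2+(\varepsilon/y)^{2k}\big)\qquad\text{for }y\ge\varepsilon .
  \end{equation*}
  Then $\abs{\sigma(f)}\le CA\Lip(f)\,\varepsilon$ for Lipschitz $f$. For
  $0<r<2k$,
  \begin{equation*}
    \abs{\sigma(f)}\le CA\,\|f\|_{\Lambda^r}\times
    \begin{cases}
      \varepsilon^r,&r<2,\\
      \varepsilon^2+\tau^2\log(2/\varepsilon),&r=2,\\
      \varepsilon^r+\tau^2,&r>2,
    \end{cases}
  \end{equation*}
  where $C$ depends only on $r$ and $k$.
\end{lemma}
\begin{proof}
  We insert \eqref{eq:LP} into \eqref{eq:dyadic-bound}. The sums
  $\sum_{y<\varepsilon}y^r$ and $\sum_{y\ge\varepsilon}y^r(\varepsilon/y)^{2k}$ are
  at most $C\varepsilon^r$. The sum $\sum_{y\ge\varepsilon}\min(1,y^r)\,y^{-2}$ is
  at most $C\varepsilon^{r-2}$, $C\log(2/\varepsilon)$ and $C$ in the three cases.
  For a bounded Lipschitz function, we use $\sup\abs{\psi_y*f}\le C\Lip(f)\,y$ in
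  place of \eqref{eq:LP}. Truncating the values of $f$ and passing to the limit
  gives the result for unbounded Lipschitz functions.
\end{proof}

\subsection{Rates for general weights}
\label{sec:general}
We need a polynomial kernel that is concentrated at the scale $h_n$. It is
constructed in Appendix~\ref{app:kernel}.
\begin{lemma}
  \label{lem:kernel}
  Let $N\ge1$ be an integer and $n\ge4N^2$. There is a real kernel $K(\x,\x')$,
  which is a polynomial of degree at most $n/N$ in $\x$ with coefficients that
  are Schwartz functions of $\x'$, with the following properties.
  \begin{enumerate}
  \item The operator $\op Ku(\x)=\int K(\x,\x')\,u(\x')\,d\x'$ is the identity on
    $\Pol_N$.
  \item The function
    $W(\x)=\int\abs{K(\x,\x')}\,(1+\abs{\x-\x'}/h_n)^N\,d\x'$ satisfies
    $1\le W\le C+W_0$, where $\|W_0\|_N\le C/n$ and $C=C(N,d)$.
  \end{enumerate}
\end{lemma}

For $0<h\le1$, we define the rate
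\begin{equation*}
  \rho_{r,s}(h)=
  \begin{cases}
    h^{2s}\log(2/h),&r=2\text{ and }s\le1,\\
    h^{\min(r,\,rs,\,2s)},&\text{otherwise}.
  \end{cases}
\end{equation*}
\begin{theorem}
  \label{thm:general}
  Let $w$ be any weight on $\R^d$ with finite moments, and let $r,s>0$,
  $\kappa\ge0$ and $m\ge1$. There are $C$ and $n_0$ such that the following holds
  for all $n\ge n_0$ with $h_n\le1$. If $g_j\in\Gcl^s_\kappa$ and
  $\|f_j\|_{\Lambda^r}\le1$ for $j=1,\ldots,m$, then
  \begin{equation*}
    \Big\lvert\int\prod_{j=1}^mf_j(g_j)\,w\,d\x
    -[f_1(\mat M_n[g_1])\cdots f_m(\mat M_n[g_m])]_{0,0}\Big\rvert\le C\,\rho_{r,s}(h_n).
  \end{equation*}
  Moreover, $\abs{\Err_n(f,g)}\le C\Lip(f)\,h_n^{\min(s,1)}$ for all
  $g\in\Gcl^s_\kappa$ and all Lipschitz $f$. The constants depend only on
  $d,m,r,s,\kappa$ and one moment of $w$. If $\kappa=0$, they do not depend on $w$.
\end{theorem}
\begin{proof}
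  We write $h=h_n$, $\varepsilon=h^{\min(s,1)}$, $\rho=\rho_{r,s}(h)$ and
  $\kappa'=(s+1)\kappa$. We fix integers $k>r/2$ and $N\ge16(k+m+1)+s+\kappa'$,
  put $n_0=4N^2$, and take the kernel of Lemma~\ref{lem:kernel}. Let
  $U=C_1(1+\abs{\x})^{\kappa'}W^2$, where $C_1\ge1$ is a sufficiently large
  constant. By the Cauchy--Schwarz inequality,
  \begin{equation}
    \label{eq:U}
    \|U^{k+m+1}\|_4\le C .
  \end{equation}
  This is the only place where a moment of $w$ enters the constants, and none
  is needed if $\kappa=0$.

  \emph{One factor.} Let $g\in\Gcl^s_\kappa$ and $q=\op Kg$. Since $\op K$
  reproduces the Taylor polynomials $T_{\x}$, the bound \eqref{eq:taylor} gives
  \begin{equation}
    \label{eq:q}
    \abs{g-q}\le h^sU,\qquad
    \int\abs{K(\x,\x')}\,\abs{g(\x')-q(\x)}\,d\x'\le\varepsilon\,U(\x).
  \end{equation}
  We define the polynomials $q_z=\op KR_z$ and $b_z=1-(q-z)\,q_z$. Because
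  $\op K1=1$,
  \begin{equation*}
    b_z(\x)=\int K(\x,\x')\,\frac{g(\x')-q(\x)}{g(\x')-z}\,d\x' .
  \end{equation*}
  By \eqref{eq:q} and Minkowski's integral inequality, we have at every $\x$
  \begin{equation}
    \label{eq:pointwise}
    \abs{b_z}\le\frac{\varepsilon U}y,\qquad
    \frac y\pi\int\abs{b_z}^2dt\le\varepsilon^2U^2,\qquad
    \frac y\pi\int\abs{q_z}^2dt\le U^2 .
  \end{equation}
  We improve the approximate inverse $q_z$ by a finite Neumann series,
  \begin{equation*}
    p_z=q_z\,(1+b_z+\cdots+b_z^{k-1}).
  \end{equation*}
  Its degree is at most $2kn/N\le n/2$, and $1-(q-z)\,p_z=b_z^k$. Therefore
  \begin{equation*}
    1-(g-z)\,p_z=b_z^k-(g-q)\,p_z .
  \end{equation*}
  Let $u$ be a real polynomial of degree at most $n/2$. Then $u\,p_z\in\Pol_n$,
  and we take $v_z=u-(g-z)\,u\,p_z$. For $y\ge\varepsilon$, we have
  $\abs{p_z}\le kU^{k-1}\abs{q_z}$. Hence \eqref{eq:q} and \eqref{eq:pointwise}
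  give
  \begin{equation*}
    \tn{v_z}_y\le\varepsilon\,(\varepsilon/y)^{k-1}\|u\,U^k\|+k\,h^s\,\|u\,U^{k+1}\| .
  \end{equation*}
  By \eqref{eq:residual} and \eqref{eq:U}, Lemma~\ref{lem:sum} applies to
  $\sigma_u$ with $\tau=h^s$ and $A=C\|u\|_4^2$. With $u=1$, this proves the bound
  for Lipschitz $f$ and the case $m=1$. By polarisation, it also gives
  \begin{equation}
    \label{eq:bilinear}
    \abs{\langle u,(f(g)-f(\op A_n))\,u'\rangle}\le C\rho\,\|f\|_{\Lambda^r}\,(\|u\|_4+\|u'\|_4)^2
  \end{equation}
  for all real polynomials $u,u'$ of degree at most $n/2$.

  \emph{Several factors.} Let $\op X_j$ be the operator that acts as
  $f_j(\mat M_n[g_j])$ on $\Pol_n$ and vanishes on the orthogonal complement. Let
  $\op Y_j$ be multiplication by $f_j(g_j)$. All of these are self-adjoint
  contractions. We put $F_j=\op K(f_j(g_j))$. By Lemma~\ref{lem:composition} and
  the argument for \eqref{eq:q},
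  \begin{equation*}
    \abs{f_j(g_j)-F_j}\le h^\beta U,\qquad\abs{F_j}\le2U,\qquad\text{where }h^{2\beta}\le C\rho .
  \end{equation*}
  A product of at most $m$ of the $F_j$ has degree at most $n/2$, and its
  $\op L^4_w$ norm is bounded by \eqref{eq:U}. Let $u$ be such a product with at
  most $m-1$ factors. Then $\|(\op Y_j-F_j)\,u\|^2\le C\rho$. Moreover,
  \begin{equation*}
    \|(\op X_j-F_j)\,u\|^2-\|(\op Y_j-F_j)\,u\|^2
    =\langle u,(\op X_j^2-\op Y_j^2)\,u\rangle-2\,\langle F_j\,u,(\op X_j-\op Y_j)\,u\rangle .
  \end{equation*}
  Applying \eqref{eq:bilinear} to $f_j^2$ and to $f_j$, we get
  $\|(\op X_j-F_j)\,u\|^2\le C\rho$ as well.

  Let $u_j=F_1\cdots F_{j-1}$ and $u_j'=F_{j+1}\cdots F_m$. For any bounded
  self-adjoint operators $\op Z_j$, telescoping first from the right and then from
  the left gives
  \begin{align*}
    \langle1,\op Z_1\cdots\op Z_m1\rangle
    ={}&\langle1,F_1\cdots F_m\rangle+\sum_j\langle u_j,(\op Z_j-F_j)\,u_j'\rangle\\
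    &+\sum_{i<j}\big\langle(\op Z_i-F_i)\,u_i,\;\op Z_{i+1}\cdots\op Z_{j-1}(\op Z_j-F_j)\,u_j'\big\rangle .
  \end{align*}
  We use this with $\op Z_j=\op Y_j$ and with $\op Z_j=\op X_j$, and subtract. The
  first terms cancel. The single sums differ by at most $C\rho$ by
  \eqref{eq:bilinear}. Each term of the double sums is at most $C\rho$ by the
  Cauchy--Schwarz inequality.
\end{proof}

The bound for Lipschitz $f$ says that the Wasserstein distance between $\nu_n$
and $\mu$ is $O(h_n^{\min(s,1)})$.

\subsection{Optimality of the rates}
\label{sec:optimal}
\begin{theorem}
  \label{thm:optimal}
  Let $w$ be the Gaussian weight, or a weight of bounded support of the form
  $w_1(x_1)\,w_2(x_2,\ldots,x_d)$, where $w_1$ has a positive lower bound on some
  interval. Then for all $r,s>0$ there is $c>0$ such that, for all large $n$,
  \begin{equation*}
    \sup\{\abs{\Err_n(f,g)}:\|f\|_{\Lambda^r}\le1,\ g\in\Gcl^s_0\}\ge c\,\rho_{r,s}(h_n).
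  \end{equation*}
\end{theorem}
\begin{proof}
  For such weights, $\op P_n$ acts on functions of $x_1$ as the one-dimensional
  projection. We can therefore assume that $d=1$. Up to constants, $h_n$ equals
  $h=n^{-1/2}$ in the Gaussian case and $h=n^{-1}$ in the other case. Let $I$ be a
  bounded interval on which $w\ge c$. By a bump on a subinterval we mean the
  affine copy of a fixed smooth function with values in $[0,1]$ that is supported
  in the interior and equals $1$ on the middle half.

  First take $g(x)=x$. The interval $I$ contains at most $C/h$ nodes. For bounded
  support, this holds because there are only $n+1$ nodes. In the Gaussian case, the
  nodes are zeros of a nontrivial solution of $u''+(n+\frac32-\frac14x^2)\,u=0$, so by
  Sturm's comparison theorem they are at least $\pi/\sqrt{n+3/2}$ apart. We divide
  $I$ into $\lceil2C/h\rceil$ equal cells, and let $f$ be $h^r$ times the sum of
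  the bumps on the cells that have no node in their interior. Then
  $\|f\|_{\Lambda^r}\le C$ and $\Err_n(f,g)\ge c\,h^r$.

  Next we construct a function $G$ with $\abs G\le1$ and
  $\abs{G^{(j)}}\le C_jh^{-j}$ such that
  \begin{equation}
    \label{eq:G}
    \|\mat M_n[G]\|\le\tfrac18,\qquad \Err_n(\lambda^2,G)\ge c,\qquad
    \int_{\abs G\ge1/2}w\,dx\ge c .
  \end{equation}
  For bounded support, we divide $I$ into $4n+2$ equal cells with bumps $\chi_i$.
  Consider the polytope of coefficients $(b_i)\in[-1,1]^{4n+2}$ for which
  $G=\sum b_i\chi_i$ is orthogonal to $\Pol_{2n}$. There are $2n+1$ linear
  constraints, so a vertex has at least $2n+1$ coordinates equal to $\pm1$. For
  this vertex, $\mat M_n[G]=\mat 0$, and \eqref{eq:G} holds.

  In the Gaussian case, we take $G(x)=\cos(bx)$ with $b=16\sqrt{n+1}$. For real
  $p\in\Pol_n$, we have $(p^2w)'=p\,(p'-\nabla^*p)\,w$. Integration by parts gives
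  $\abs{\langle p,Gp\rangle}\le2\sqrt{n+1}\,\|p\|^2/b=\|p\|^2/8$. The other two
  inequalities in \eqref{eq:G} then follow from $\|G\|^2\ge1/2$.

  Let $g=aG$ with $a=c\,h^s$, where $c$ is so small that $g\in\Gcl^s_0$ and $a\le1$. All
  nodes lie in $[-a/8,a/8]$. Let $\chi,\tilde\chi\ge0$ be smooth and compactly
  supported, with $\chi=1$ on $[-1,1]$, $\tilde\chi=0$ on $[-\frac14,\frac14]$, and
  $\tilde\chi(\lambda)=1$ for $\frac12\le\abs\lambda\le1$. The functions
  $\lambda^2\chi(\lambda)$ and $a^r\tilde\chi(\lambda/a)$ have bounded norms in
  $\Lambda^r$. By \eqref{eq:G}, their errors are at least $c\,a^2$ and $c\,a^r$.
  This gives the lower bounds $c\,h^{2s}$ and $c\,h^{rs}$.

  Finally, $f(\lambda)=\lambda^2\log(1/\abs\lambda)\,\chi(\lambda)$ belongs to
  $\Lambda^2$, and
  \begin{equation*}
    \Err_n(f,g)=a^2\log(1/a)\,\Err_n(\lambda^2,G)+a^2\,\Err_n(f,G)\ge c\,a^2\log(1/a)-Ca^2 .
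  \end{equation*}
  This gives the logarithm.
\end{proof}

\begin{remark}
  For bounded support, the functions $aG$ and $0$ have the same matrix. Hence no
  other use of $\mat M_n[g]$ can improve the exponents $rs$ and $2s$. For
  comparison, a deterministic rule that samples $g$ at $O(n^d)$ points of a cube
  has a worst-case error of at least $c\,n^{-s}$, already for $f(\lambda)=\lambda$
  \cite{Novak}. The matrix has $O(n^d)$ rows and reaches $n^{-2s}$ for smooth
  $f$. The two methods use different information, since the matrix elements are
  assumed to be known exactly.
\end{remark}

\subsection{Dimension-free rates for the Gaussian weight}
\label{sec:gauss}
In this section and the next, $w$ is the Gaussian weight, $g$ is $1$-Lipschitz,
and $h=n^{-1/2}$. No constant in the lemmas or in Theorems~\ref{thm:gauss}
and~\ref{thm:leading} depends on $d$, $g$ or $n$. The role of the kernel is taken
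by smooth functions of $\op N$.
\begin{definition}
  An operator $\op T$ between $\op L^2_w$ spaces of tensor-valued functions is
  \emph{local} if $\|\op T\|\le C$ and $\|[\op T,\zeta]\|\le C\,h\Lip(\zeta)$ for
  every bounded real Lipschitz function $\zeta$. A \emph{cut-off} is a smooth
  function $\theta:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ near
  $\infty$.
\end{definition}
Products of local operators are local. Truncating the values of $g$ and passing to the limit,
we see that if $F,gF\in\op L^2_w$, then $g\,\op TF\in\op L^2_w$ and
$\|[g,\op T]F\|\le Ch\|F\|$. For $y\ge h$, this gives
\begin{align}
  \label{eq:loc1}
  \|(g-z)\,\op TF\|&\le C\,\|(g-z)F\|,\\
  \label{eq:loc2}
  \|(g-z)\,[\op T,R_z]F\|&=\|[g,\op T]R_zF\|\le Ch\,\|R_zF\|,\\
  \label{eq:loc3}
  \|(g-z)\,[\op T,R_z^2]F\|&\le C\,(h/y)\,\|R_zF\| .
\end{align}
The last two hold for all $F\in\op L^2_w$, and \eqref{eq:loc3} follows from
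$[\op T,R_z^2]=[\op T,R_z]R_z+R_z[\op T,R_z]$.

\begin{lemma}
  \label{lem:local}
  Let $\theta$ be a cut-off and $\op S=\theta(\op N/n)$. Then $\op S$ is local. For
  every integer $L\ge1$ and $n\ge n_0$, there is a local operator $\op T$ such that
  $\op Su=\op T\,h^L\nabla^Lu$ for all smooth $u$ whose derivatives of positive
  order are bounded. The constants and $n_0$ depend only on $\theta$ and $L$.
\end{lemma}
\begin{proof}
  We prove the lemma for tensor-valued $u$. We use the standard representation of
  a function of a self-adjoint operator through its unitary group, as in
  \cite{CGT}, for
  \begin{equation*}
    \op D=\begin{bmatrix}0&\nabla^*\\ \nabla&0\end{bmatrix}.
  \end{equation*}
  A bounded Lipschitz function $\zeta$ preserves the domain of $\nabla$, and by
  duality that of $\nabla^*$. The product rule gives
  $\|[\op D,\zeta]\|\le\Lip(\zeta)$, and Duhamel's formula then gives
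  $\|[e^{\ii b\op D},\zeta]\|\le\abs b\Lip(\zeta)$. By Fourier inversion,
  $\chi(h\op D)$ is local whenever $\int(1+\abs b)\abs{\hat\chi(b)}\,db<\infty$,
  in particular when $\chi,\chi''\in L^2(\R)$.

  This applies to $\chi(\lambda)=\theta(\lambda^2)-1$ and to
  $\chi(\lambda)=\theta(\lambda^2)/\lambda$. The upper left block of the first
  operator is $\op S-1$. The upper right block of the second is the bounded
  extension $\op T_1$ of $\tilde\theta(\op N/n)\,h\nabla^*$, where
  $\tilde\theta(\lambda)=\theta(\lambda)/\lambda$. Hence $\op S$ and $\op T_1$ are
  local, and $\op Su=\op T_1h\nabla u$. This is the case $L=1$.

  Suppose that $\theta=0$ on $[0,c]$, and let $\theta_1$ be a cut-off that equals
  $1$ on $[c/2,\infty)$. Because $\nabla^*$ raises the level by one, we have
  $\op T_1=\op T_1\,\theta_1(\op N/n)$ for $n\ge2/c$. The claim for $L$ now follows
  from the claim for $L-1$, applied to $\theta_1$ and $\nabla u$.
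\end{proof}

If $\theta=1$ on $[1,\infty)$, then $p_z=(1-\op S)R_z$ belongs to $\Pol_n$. Here
$\op S$ acts on the function $R_z$. The residual is
\begin{equation}
  \label{eq:gauss-residual}
  v_z=1-(g-z)\,p_z=(g-z)\,\op SR_z .
\end{equation}
Since $\op S1=0$, we have $v_z=[g,\op S]R_z$, and hence
\begin{equation}
  \label{eq:first-order}
  \|v_z\|\le Ch\,\|R_z\| .
\end{equation}
The next lemma identifies the main part of $v_z$.

\begin{lemma}
  \label{lem:linear}
  Let $k\ge2$ be an integer, let $\omega_n$ be as in \eqref{eq:omega}, and let $v_z$ be as in
  \eqref{eq:gauss-residual}. For $n\ge n_0$ and $y\ge h$,
  \begin{equation*}
    \tn{v_z+R_z\,\op Sg}_y\le C\,\Delta(y),\qquad
    \Delta(y)=\frac hy\,\omega_n+h\Big(\frac hy\Big)^{k-1},
  \end{equation*}
  where $C$ and $n_0$ depend only on $\theta$ and $k$.
\end{lemma}
\begin{proof}
  We split $g=\tilde g+\xi$ with $\xi=(1-e^{-\op N/n})^kg$, and first show that
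  \begin{equation}
    \label{eq:split}
    \begin{aligned}
      \|\xi\|&\le\omega_n,&\qquad h^j\abs{\nabla^j\tilde g}&\le C_jh&&(j\ge1),\\
      \|\xi^2\|&\le Ch\,\omega_n,&\qquad h^j\|\nabla^j\tilde g\|&\le C_j\omega_n&&(j\ge k).
    \end{aligned}
  \end{equation}
  The bound for $\|\xi\|$ follows from $1-e^{-\lambda}\le\min(1,\lambda)$. The
  function $\tilde g$ is a linear combination of $e^{-i\op N/n}g$ for
  $i=1,\ldots,k$, so the pointwise bound follows from \eqref{eq:mehler}. The bound
  for $\|\nabla^j\tilde g\|$ follows from \eqref{eq:sobolev} and
  \begin{equation*}
    \lambda^j\big(1-(1-e^{-\lambda})^k\big)^2\le k^2\lambda^je^{-2\lambda}\le C_j\min(1,\lambda)^k,\qquad j\ge k .
  \end{equation*}
  For the remaining bound, we write $\xi=\op NF$ with
  $F=\int_0^{1/n}e^{-b\op N}(1-e^{-\op N/n})^{k-1}g\,db$. By \eqref{eq:mehler},
  $\abs{\nabla F}\le2^{k-1}h^2$ and $\abs{\nabla\xi}\le2^k$. Therefore
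  \begin{equation*}
    \|\xi^2\|^2=\langle\op NF,\xi^3\rangle=3\int\xi^2\,\nabla F\cdot\nabla\xi\;w\,d\x\le Ch^2\|\xi\|^2 .
  \end{equation*}

  We write $R=R_z$ and $\tilde R=(\tilde g-z)^{-1}$, and we call a family $F_z$
  \emph{small} if $\tn{(g-z)F_z}_y\le C\Delta(y)$. By \eqref{eq:loc1}, local
  operators preserve smallness. We have to show that $\op SR+R^2\,\op Sg$ is small.

  Using $\tilde R-R=R\tilde R\,\xi$ twice, we get
  \begin{equation}
    \label{eq:expand}
    R=\tilde R-R^2\xi-R^2\tilde R\,\xi^2 .
  \end{equation}
  The last term is small, because $\tn{R\tilde R\,\xi^2}_y\le\|\xi^2\|/y$ by
  \eqref{eq:unit}.

  Let $L=k^2$ and $G=h^L\nabla^L\tilde g$, so that $\abs G\le Ch$ and
  $\|G\|\le C\omega_n$. By the chain rule, $h^L\nabla^L\tilde R$ is the sum of
  $-\tilde R^2G$ and a bounded number of terms $\tilde R^{\,i+1}H$ with
  $2\le i\le L$. Here $H$ does not depend on $z$, and
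  \begin{equation*}
    \abs H\le C\prod_{l=1}^ih^{j_l}\abs{\nabla^{j_l}\tilde g}\le Ch^i,
    \qquad j_l\ge1,\quad j_1+\cdots+j_i=L .
  \end{equation*}
  Since $(g-z)\tilde R=1+\xi\tilde R$, formula \eqref{eq:unit} gives
  \begin{equation*}
    \tn{(g-z)\,\tilde R^{\,i+1}H}_y\le y^{1-i}\|H\|+y^{-i}\|\xi H\| .
  \end{equation*}
  The second term is at most $C(h/y)^i\omega_n$. If $i\ge k$, the first term is at
  most $Ch(h/y)^{k-1}$. If $i<k$, then some $j_l\ge k$. In that case
  $\|H\|\le Ch^{i-1}\omega_n$ by \eqref{eq:split}, and the first term is at most
  $C(h/y)\,\omega_n$. Thus all the terms $\tilde R^{\,i+1}H$ are small. So is
  $(\tilde R^2-R^2)\,G$, because
  \begin{equation*}
    \tn{(g-z)(\tilde R^2-R^2)\,G}_y=\tn{(\tilde R+R)\,\tilde R\,\xi\,G}_y
    \le2\|\xi G\|/y\le C(h/y)\,\omega_n .
  \end{equation*}
  Hence $h^L\nabla^L\tilde R+R^2G$ is small.

  Let $\op T$ be as in Lemma~\ref{lem:local}. Applying $\op S$ to
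  \eqref{eq:expand}, we find that $\op SR+\op T(R^2G)+\op S(R^2\xi)$ is small. The
  commutator terms $[\op T,R^2]\,G$ and $[\op S,R^2]\,\xi$ are small by
  \eqref{eq:loc3} and \eqref{eq:unit}. Since
  $\op TG+\op S\xi=\op S\tilde g+\op S\xi=\op Sg$, the proof is complete.
\end{proof}

\begin{theorem}
  \label{thm:gauss}
  Let $w$ be the Gaussian weight on $\R^d$, let $g$ be $1$-Lipschitz, and let
  $n\ge1$. The following bounds hold with constants that depend only on $r$ and
  $k$.
  \begin{enumerate}
  \item $\abs{\Err_n(f,g)}\le C\Lip(f)\,n^{-1/2}$ for Lipschitz $f$, and
    $\abs{\Err_n(f,g)}\le C\|f\|_{\Lambda^r}\,n^{-r/2}$ for $0<r<2$.
  \item For $r>2$, and with an integer $k>r/2$ in \eqref{eq:omega},
    \begin{equation*}
      \abs{\Err_n(f,g)}\le C\,\|f\|_{\Lambda^r}\,(\omega_n^2+n^{-r/2}).
    \end{equation*}
  \end{enumerate}
\end{theorem}
\begin{proof}
  We fix a cut-off that equals $1$ on $[1,\infty)$. By \eqref{eq:first-order} and
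  \eqref{eq:unit}, $\tn{v_z}_y\le Ch$. Statement~1 follows from
  \eqref{eq:residual} and Lemma~\ref{lem:sum} with $\varepsilon=h$ and $k=1$. Since
  $\|\op Sg\|\le C\omega_n$, Lemma~\ref{lem:linear} and \eqref{eq:residual} give
  \begin{equation}
    \label{eq:theta-gauss}
    \Theta_{\sigma_1}(y)\le C\big((\omega_n/y)^2+(h/y)^{2k}\big),\qquad y\ge h,\quad n\ge n_0 .
  \end{equation}
  Statement~2 follows from Lemma~\ref{lem:sum} with $\tau=\omega_n$. For $n<n_0$,
  it follows from $\abs{\Err_n(f,g)}\le2\sup\abs f$.
\end{proof}

\subsection{The leading term of the error}
\label{sec:leading}
For $0<\delta\le1/2$, we measure the part of $g$ near the truncation degree by
\begin{equation*}
  B_{n,\delta}^2=E_{(1-\delta)n}^2-E_{(1+\delta)n}^2
  =\sum_{(1-\delta)n<j\le(1+\delta)n}\|\Pi_jg\|^2\le2^k\omega_n^2 .
\end{equation*}
\begin{theorem}
  \label{thm:leading}
  Let $w$ be the Gaussian weight on $\R^d$, and let $g$ be $1$-Lipschitz. Let
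  $r>2$ and $\|f\|_{\Lambda^r}\le1$, and let $k>r/2$ be an integer. For all $n\ge1$ and
  $0<\delta\le1/2$,
  \begin{equation*}
    \Big\lvert\Err_n(f,g)-\frac12\int f''(g)\,\eta_n^2\,w\,d\x\Big\rvert
    \le C\,(B_{n,\delta}+\delta\,\omega_n)\,\omega_n+C_\delta\,n^{-r/2},
  \end{equation*}
  where $C$ depends only on $r,k$, and $C_\delta$ only on $r,k,\delta$.
\end{theorem}
\begin{proof}
  Let $\sigma(f)$ be the expression inside the absolute value. It is bounded by a
  constant, so we may assume that $n\ge n_0(r,k,\delta)$. Let $\op S$ come from a
  cut-off that vanishes on $[0,1-\delta]$ and equals $1$ on $[1,\infty)$. Let
  $\op S'$ come from a cut-off that vanishes on $[0,1]$ and equals $1$ on
  $[1+\delta,\infty)$. We take $v_z$ as in \eqref{eq:gauss-residual} and put
  $v_z^0=-R_z\eta_n$, so that $\tn{v_z^0}_y=E_n\le\omega_n$.

  Let $y\ge h$. Since $\|\op Sg-\eta_n\|\le B_{n,\delta}$, Lemma~\ref{lem:linear}
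  gives
  \begin{equation*}
    \tn{v_z-v_z^0}_y\le B_{n,\delta}+C_\delta\Delta(y).
  \end{equation*}
  Since $\op P_n\op S'=0$, we have
  $\op P_nR_z\eta_n=\op P_nR_z(\eta_n-\op S'\eta_n)-\op P_n[\op S',R_z]\,\eta_n$.
  Here $\|\eta_n-\op S'\eta_n\|\le B_{n,\delta}$, and
  $\|[\op S',R_z]\,\eta_n\|\le C_\delta(h/y)\|R_z\eta_n\|$ by \eqref{eq:loc2}.
  Therefore
  \begin{equation*}
    \tn{\op P_nv_z^0}_y\le B_{n,\delta}+C_\delta\Delta(y).
  \end{equation*}
  For the outside function $(\lambda-z)^{-1}$, the subtracted term in $\sigma$ is
  $\int R_z^3\,\eta_n^2\,w\,d\x=\langle\overline{v_z^0},R_zv_z^0\rangle$. By
  Lemma~\ref{lem:identity},
  \begin{align*}
    \pi\abs{\Har\sigma(z)}
    &\le\big\lvert\langle\overline{v_z},(R_z-\op R_{n,z})\,v_z\rangle-\langle\overline{v_z^0},R_zv_z^0\rangle\big\rvert\\
    &\le y^{-1}\big(\|v_z-v_z^0\|\,(\|v_z\|+\|v_z^0\|)+\|v_z^0\|\,\|\op P_nv_z^0\|\big).
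  \end{align*}
  We integrate over $t$ and use the Cauchy--Schwarz inequality to get
  \begin{align*}
    y^2\,\Theta_\sigma(y)
    &\le(B_{n,\delta}+C_\delta\Delta(y))\,(3\omega_n+B_{n,\delta}+C_\delta\Delta(y))\\
    &\le C\,(B_{n,\delta}+\delta\,\omega_n)\,\omega_n+C_\delta\,\Delta(y)^2 .
  \end{align*}

  We now apply \eqref{eq:dyadic-bound} and \eqref{eq:LP} with $\varepsilon=h$. For
  $y<h$, Lemma~\ref{lem:dyadic} gives $\Theta_\sigma(y)\le2+E_n^2/y^2$. Since
  $E_n\le h$, these terms contribute at most $Ch^r$. For $y\ge h$, we put
  $a=\min(1,r/2-1)$ and use $(h/y)^2\le(h/y)^a$. Because $2+a<r<2k$,
  \begin{equation*}
    \sum_{y\ge h}\frac{\min(1,y^r)}{y^2}\le C,\qquad
    \sum_{y\ge h}\frac{\min(1,y^r)}{y^2}\,\Delta(y)^2\le C\,(h^a\omega_n^2+h^r).
  \end{equation*}
  For $n_0$ large enough, $C_\delta h^a\le\delta$, and the theorem follows.
\end{proof}

The rate for an individual inside function is thus decided by its $\op L^2_w$
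approximation error.
\begin{theorem}
  \label{thm:asymptotic}
  Let $w$ be the Gaussian weight, let $g$ be Lipschitz, and let $s\ge1$ and
  $r>2s$. Let $\mathcal F$ be the set of sums of a function in $\Lambda^r$ and a
  polynomial of degree at most $2$.
  \begin{enumerate}
  \item $\Err_n(f,g)=O(n^{-s})$ for all $f\in\mathcal F$ if and only if
    $E_n^2=O(n^{-s})$.
  \item If $n^sE_n^2$ has a finite positive limit, then for all $f\in\mathcal F$
    \begin{equation}
      \label{eq:asymptotic}
      \Err_n(f,g)=\frac12\int f''(g)\,(g-\op P_ng)^2\,w\,d\x+o(E_n^2).
    \end{equation}
  \end{enumerate}
\end{theorem}
\begin{proof}
  We may assume that $g$ is $1$-Lipschitz. For quadratic polynomials,
  \eqref{eq:asymptotic} holds without a remainder by \eqref{eq:square}. This also
  gives the necessity in statement~1. Let $f\in\Lambda^r$ and $k>r/2$. If
  $E_n^2=O(n^{-s})$, then $\omega_n^2=O(n^{-s})$, and the sufficiency follows from
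  Theorem~\ref{thm:gauss}. In statement~2, we also have
  $\lim n^sB_{n,\delta}^2\le C\delta$. By Theorem~\ref{thm:leading}, the upper limit
  of $n^s$ times the absolute value of the remainder is at most $C\sqrt\delta$ for every $\delta$.
\end{proof}

\begin{remark}
  The inequality $[f(\mat M_n[g])]_{0,0}\le\int f(g)\,w\,d\x$ is a central tool in
  \cite{SS2}, where such comparisons come from operator convexity or from
  nonnegative matrix elements. Under the assumptions of statement~2, it holds for
  all large $n$ as soon as $f''$ has a positive lower bound on the range of $g$.
\end{remark}

\subsection{Rates for discontinuous functions}
\label{sec:bv}
For Gaussian quadrature, the error for a step function is controlled by the
Chebyshev--Markov--Stieltjes inequalities \cite{Akhiezer}, which rest on
exactness. The following theorem is a substitute. Let $V(f)$ be the total
variation of $f$ on $\R$, and let
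$\Gamma(\varepsilon)=\sup_t\mu([t,t+\varepsilon])$.
\begin{theorem}
  \label{thm:bv}
  Let $V(f)<\infty$.
  \begin{enumerate}
  \item For the Gaussian weight, a $1$-Lipschitz $g$ and $n\ge1$, we have
    $\abs{\Err_n(f,g)}\le C\,V(f)\,\Gamma(n^{-1/2})$ with an absolute constant $C$.
  \item For any weight with finite moments, $g\in\Gcl^s_0$ with $s\le1$, and
    $n\ge64$ with $h_n\le1$, we have
    $\abs{\Err_n(f,g)}\le C\,V(f)\,(\Gamma(h_n^s)+n^{-2})$ with $C=C(d,s)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  In case~1, we put $\varepsilon=n^{-1/2}$, $\gamma=\Gamma(\varepsilon)$ and $W=1$,
  and take $v_z$ from \eqref{eq:gauss-residual}. In case~2, we put
  $\varepsilon=h_n^s$ and $\gamma=\Gamma(\varepsilon)+n^{-2}$, take $K$ and $W$ from
  Lemma~\ref{lem:kernel} with $N=4$, and use $p_z=\op KR_z$. Its residual is
  \begin{equation*}
    v_z(\x)=\int K(\x,\x')\,\frac{g(\x')-g(\x)}{g(\x')-z}\,d\x' .
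  \end{equation*}
  In both cases, $\|v_z\|\le C\varepsilon\|WR_z\|$ for $y\ge\varepsilon$. In case~1,
  this is \eqref{eq:first-order}. In case~2, it follows from \eqref{eq:taylor} and
  $\abs{R_z(\x')}\le\abs{R_z(\x)}\,(1+\abs{g(\x')-g(\x)}/y)$.

  The distribution of $g$ under $W^2w$ gives mass at most $C\gamma$ to each
  interval of length $\varepsilon$. Hence
  $\|WR_z\|^2\le C\gamma/(\varepsilon y)$, and \eqref{eq:residual} gives
  \begin{equation*}
    \abs{\Har\sigma_1(z)}\le C\gamma\,\varepsilon/y^2,\qquad y\ge\varepsilon .
  \end{equation*}
  Since $\int\abs{\psi_y*f}\,dt\le Cy\,V(f)$, formula \eqref{eq:dyadic} gives
  $\abs{\sigma_1(\varphi_\varepsilon*f)}\le C\gamma\,V(f)$.

  At $y=\varepsilon$, we also get
  $\Har\nu_n=\Har\mu-\Har\sigma_1\le C\gamma/\varepsilon$. Thus both $\mu$ and
  $\nu_n$ give mass at most $C\gamma$ to each $I_j=[j\varepsilon,(j+1)\varepsilon]$.
  If $V_i$ is the variation of $f$ on $I_i$, then
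  $\sup_{I_j}\abs{f-\varphi_\varepsilon*f}\le C\sum_i(1+\abs{i-j})^{-2}V_i$. Summing
  over $j$, we obtain $\abs{\sigma_1(f-\varphi_\varepsilon*f)}\le C\gamma\,V(f)$.
\end{proof}
In particular, if $g$ is Lipschitz and $\mu$ has a bounded density, then the
distribution functions of $\nu_n$ and $\mu$ differ uniformly by $O(h_n)$.

\subsection{Convergence beyond quadratic growth}
\label{sec:growth}
For general inside functions, the convergence theorem of \cite{SS2} stops at
quadratically bounded $f$. Faster growth is treated there when $g$ is a
polynomial, or by means of matrices with nonnegative elements. For the Gaussian
weight, smoothness of a Lipschitz $g$ is enough.
\begin{theorem}
  \label{thm:growth}
  Let $w$ be the Gaussian weight, and let $g$ be Lipschitz with $E_n^2=O(n^{-s})$ for some
  $s\ge1$. Then $\Err_n(f,g)\to0$ for every continuous $f$ with
  $f(\lambda)=o(\abs\lambda^{2s+2})$ as $\abs\lambda\to\infty$.
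\end{theorem}
\begin{proof}
  We may assume that $g$ is $1$-Lipschitz. By Theorem~\ref{thm:gauss},
  $\nu_n\to\mu$ weakly. It is therefore enough to bound
  $\int\abs\lambda^{2s+2}d\nu_n$ uniformly for large $n$.

  Let $r=2s+4$ and $k>r/2$. Let $\chi$ be smooth with values in $[0,1]$, with
  $\chi=0$ on $[-1,1]$ and $\chi=1$ outside $(-2,2)$. By \eqref{eq:LP} and scaling,
  $\sup\abs{\psi_y*\chi(\cdot/b)}\le C\min(1,(y/b)^r)$. For $b\ge1$, the bounds
  \eqref{eq:dyadic-bound} and \eqref{eq:theta-gauss} now give
  \begin{equation*}
    \nu_n(\abs\lambda\ge2b)\le\mu(\abs\lambda\ge b)+C\,(n^{-s}b^{-2}+b^{-r}).
  \end{equation*}
  Since $x_i=\partial_i+\partial_i^*$, we have $\|x_ip\|\le2\sqrt{n+1}\,\|p\|$ on
  $\Pol_n$. Hence all nodes are $O(\sqrt n)$. We multiply the displayed inequality by
  $b^{2s+1}$ and integrate over $1\le b\le C\sqrt n$. All three terms on the right
  give bounded contributions.
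\end{proof}
Every Lipschitz $g$ satisfies the assumption with $s=1$. If its weak derivatives of
all orders belong to $\op L^2_w$, then every $s$ is allowed, and the method
converges for all continuous polynomially bounded $f$.

\section{Examples}
\label{sec:examples}
The first experiments in \cite[Section~4]{SS2} use the weight $e^{-x}$ on
$[0,\infty)$, the Laguerre polynomials $L_j$, and, among others, the
non-polynomial inside functions $\sqrt x$ and $x^{3/2}$. We treat these two
analytically.

For this weight, $h_n$ does not tend to zero. However, $x=\abs{\mat u}^2/2$ has
density $e^{-x}$ when $\mat u$ has the Gaussian density on $\R^2$. The projection
$\op P_{2n}$ on $\R^2$ commutes with rotations, and the radial polynomials of
degree at most $2n$ are the polynomials in $x$ of degree at most $n$. Hence the
Laguerre rule of degree $n$ is the rule of degree $2n$ for the Gaussian weight on
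$\R^2$, and also that of degree $2n+1$. In this section, $\Err_n$, $E_n$ and
$\eta_n$ refer to the Laguerre rule.

The function $x^{3/2}$ corresponds to a multiple of $\abs{\mat u}^3$, which is a
multiple of a function in $\Gcl^3_2$. Theorem~\ref{thm:general} gives
\begin{equation*}
  \Err_n(f,x^{3/2})=O(n^{-\min(r/2,\,3)}),\qquad f\in\Lambda^r .
\end{equation*}

The function $\sqrt x=\abs{\mat u}/\sqrt2$ is Lipschitz in $\mat u$, and we can
find the error asymptotically. We have
\begin{equation*}
  \sqrt x=\sum_jc_jL_j(x),\qquad
  c_j=(-1)^j\,\frac{\sqrt\pi}2\binom{1/2}j\sim-\frac14\,j^{-3/2},
  \qquad E_n^2\sim\frac1{32\,n^2}.
\end{equation*}
Thus Theorem~\ref{thm:asymptotic} applies with $s=2$. To locate the mass of
$\eta_n^2$, we put $b_j=c_j\min(1,\max(j-n,0)/\sqrt n)$ and
$\tilde\eta_n=\sum b_jL_j$. Then $\|\eta_n-\tilde\eta_n\|^2=O(n^{-5/2})$. The
three-term recurrence and $c_{j+1}-c_j=O(j^{-5/2})$ give
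\begin{equation*}
  \int_0^\infty x\,\tilde\eta_n^2\,e^{-x}\,dx=\sum_j(j+1)(b_{j+1}-b_j)^2=O(n^{-5/2}).
\end{equation*}
The probability measures $E_n^{-2}\eta_n^2\,e^{-x}dx$ therefore converge weakly to
the unit mass at $0$. By \eqref{eq:asymptotic}, every $f\in\Lambda^r$ with $r>4$
satisfies
\begin{equation*}
  \int_0^\infty f(\sqrt x)\,e^{-x}\,dx-[f(\mat M_n[\sqrt x])]_{0,0}
  =\frac{f''(0)}{64\,n^2}+o(n^{-2}).
\end{equation*}
For the test integrand $\sin\sqrt x$ of \cite{SS2}, the leading term vanishes, and
the error is $o(n^{-2})$. For $\cos\sqrt x$, the error is asymptotic to
$-1/(64\,n^2)$.

\section{Conclusions}
\label{sec:conclusions}
With a polynomial basis, the error of the matrix method is at most a constant
times $\rho_{r,s}(h_n)$ for $f\in\Lambda^r$ and $g\in\Gcl^s_\kappa$. This holds for
every weight with finite moments and for products of matrix functions, and it is
the exact worst-case order for the weights of Theorem~\ref{thm:optimal}. The
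polynomial exactness of Gaussian quadrature is not needed for this order. Its
place is taken by the quadratic dependence of the error on a residual.

For the Gaussian weight and Lipschitz inside functions, the constants are
independent of the dimension, although the size of the matrix is not. In that
setting, the $\op L^2_w$ approximation error of $g$ decides the algebraic rate for
smooth outside functions. When it follows a power law, the leading term of the
error is given by \eqref{eq:asymptotic}.

We have not treated non-polynomial bases, outside functions that are unbounded at a
finite point, or errors in the matrix elements. It also remains open for which
other weights \eqref{eq:asymptotic} holds.

\appendix
\section{Construction of the polynomial kernel}
\label{app:kernel}
We use the classical device of approximating first by entire functions of
exponential type and then by their Taylor polynomials.
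\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
  Let $\Phi$ and $\Psi$ be real even functions on $\R^d$ with smooth compactly
  supported Fourier transforms, such that $\hat\Phi=1$ near the origin and
  $\hat\Psi=1$ on the support of $\hat\Phi$. The norm
  $\|F\|_*=\int\abs F\,(1+\abs{\x})^Nd\x$ is submultiplicative under convolution.
  For the derivative $\partial$ along any unit vector, $\partial^J\Phi$ is the
  convolution of $\Phi$ with $J$ copies of $\partial\Psi$. Hence
  \begin{equation}
    \label{eq:bernstein}
    \|\partial^J\Phi\|_*\le C_0^{J+1},\qquad J\ge0,
  \end{equation}
  with $C_0=C_0(N,d)\ge1$.

  We put $h=h_n$, $J=\lfloor n/(2N)\rfloor$, $A=8eNC_0$ and $\ell=Ah$. Since
  $n\ge4N^2$, we have
  \begin{equation*}
    J\ge N+1,\qquad J\ge\frac n{4N},\qquad N(J+N)\le n .
  \end{equation*}
  Let $K(\cdot,\x')$ be the Taylor polynomial of degree $J-1$ at the origin of
  \begin{equation*}
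    K_0(\cdot,\x')=\ell^{-d}\,\Phi((\cdot-\x')/\ell).
  \end{equation*}
  The kernel $K_0$ reproduces all polynomials, and taking the Taylor polynomial
  commutes with integration over $\x'$. This proves statement~1. In particular,
  $\int K(\x,\x')\,d\x'=1$, so $W\ge1$.

  With $\partial$ taken in the direction of $\x$, Taylor's formula gives
  \begin{equation*}
    K_0(\x,\x')-K(\x,\x')=\frac{(\abs{\x}/\ell)^J}{(J-1)!}\int_0^1(1-b)^{J-1}\,
    \ell^{-d}\,(\partial^J\Phi)\Big(\frac{b\x-\x'}\ell\Big)\,db .
  \end{equation*}
  For $0\le b\le1$, we have
  $1+\abs{\x-\x'}/h\le A\,(1+\abs{\x}/h)\,(1+\abs{b\x-\x'}/\ell)$. By
  \eqref{eq:bernstein} and $J!\ge(J/e)^J$, we get $W\le A^NC_0+W_0$ with
  \begin{equation*}
    W_0(\x)=A^NC_0\,\Big(1+\frac{\abs{\x}}h\Big)^N\Big(\frac{e\,C_0\abs{\x}}{J\ell}\Big)^J .
  \end{equation*}
  Let $X=\abs{\x}/(1+a_n)$. Then $\abs{\x}/h=nX$ and
  $e\,C_0\abs{\x}/(J\ell)\le X/2$, so
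  \begin{equation*}
    W_0\le C\,n^N\,2^{-J}\max(1,X)^{J+N}.
  \end{equation*}
  By \eqref{eq:hn}, $\int\max(1,X)^n\,w\,d\x\le2$. Since $N(J+N)\le n$, we conclude
  that
  \begin{equation*}
    \|W_0\|_N\le C\,n^N\,2^{-n/(4N)}\le C/n .\qedhere
  \end{equation*}
\end{proof}

\end{document}
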